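\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\val}{\operatorname{val}}
\newcommand{\head}[1]{\vspace{0.05in}\noindent{\bf #1}}

\begin{document}

\title{Adaptive Heuristics with Bounded Asynchrony:\\ The Role of the Clique Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of deterministic nodes that react to the last $k$ actions of their neighbors and ignore their own. Jaggard, Schapira and Wright showed that if such a system has two stable states, then some fair schedule keeps it from converging. For historyless systems with $n$ nodes, Dolev, Erdmann, Lutz, Schapira and Zair showed that the schedule can activate every node at least once in every $n-1$ steps. We show that the asynchrony needed is governed by the clique number $\omega$ of the network, whatever its size. Given two stable states, there are an initial history and a schedule that activates every node at least once in every $k(\omega-1)+1$ steps under which the system does not converge to a stable state. On every undirected network with an edge, and for every $k$, the best bound valid for all such systems is either $k(\omega-1)$ or $k(\omega-1)+1$. Both values occur for all $k\ge1$ and $\omega\ge2$, and we determine the exact value for perfect graphs and for triangle-free graphs. We give consequences for game dynamics, circuits and routing.
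\end{abstract}

\section{Introduction}

Routers, logic gates and players in a repeated game often behave in the same simple way: each looks at what the others have recently done and responds by a fixed rule. Such rules are known as \emph{adaptive heuristics}~\cite{H05}. Jaggard, Schapira and Wright~\cite{JSW} asked whether they converge when an adversary decides who moves when. Their main theorem concerns nodes that have \emph{bounded recall} and are \emph{self-independent}, meaning that a node disregards its own actions. It says that a system of such nodes with two stable states has a fair execution that does not converge.

A fair schedule may leave a node idle for arbitrarily long, whereas most real systems have timeouts. It is therefore natural to consider \emph{$r$-fair} schedules, which activate each node at least once in every $r$ consecutive steps. The strongest result that we know of is due to Dolev, Erdmann, Lutz, Schapira and Zair~\cite{DELSZ}: for historyless systems with $n$ nodes, the impossibility persists for $r=n-1$. This is optimal when every node watches every other node. It leaves open the possibility that, in a large network, a timeout well below $n$ restores convergence.

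We show that this can happen only if the network has a large clique. Throughout, systems are deterministic and self-independent and have recall $k$. Our contributions are as follows.

\head{Non-convergence under nearly synchronous schedules (Section~\ref{sec:main}).}
If a system on a network of clique number $\omega$ has two stable states, then some $(k(\omega-1)+1)$-fair execution does not converge to a stable state. The bound is local: the time for which a node waits is limited by its own recall and by the largest clique that contains it. Moreover, all the nodes that are idle in a given step are neighbors of a single node. Action spaces may be infinite, and reactions may depend on the time.

\head{Implications for applications (Section~\ref{sec:apps}).}
A game with unique best responses and two pure Nash equilibria, played on a triangle-free graph, can oscillate even if no player ever misses two turns in a row. We obtain similar bounds, independent of the size of the system, for circuits and for interdomain routing.

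\head{The threshold of every undirected network, to within one step (Section~\ref{sec:threshold}).}
On every graph with an edge, the least $r$ at which two stable states always rule out convergence is $k(\omega-1)$ or $k(\omega-1)+1$. It is the smaller value if the graph is $\omega$-colorable. It is the larger value if coloring some maximum clique with $\omega$ colors, and then making only forced moves, leads to a conflict. In particular, our bound is the best possible function of $k$ and $\omega$.

\vspace{0.05in}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model} gives the model, and Section~\ref{sec:future} lists open directions. The proofs of the theorems are in the appendices.

\section{Related Work}\label{sec:related}

\head{Non-convergence under fair schedules.}
The model and the basic impossibility theorem are from~\cite[Theorem~4.1]{JSW}. The journal version, by Jaggard, Lutz, Schapira and Wright~\cite{JLSW}, treats deterministic reactions, allows steps in which no node is activated, and reduces bounded recall to recall one. Neither theorem bounds waiting times. We use their observation that a self-independent node forgets its own action when it is activated.

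\head{Bounded fairness.}
Dolev \emph{et al.}~\cite[Theorem~3.1]{DELSZ} prove that a stateless protocol on $n$ nodes, with finitely many labels and two stable labelings, fails to stabilize under some $(n-1)$-fair schedule. The matching example, in which each node computes the OR of all the others, already appears in~\cite{JSW}. Our lower bounds start from its $k$-recall version.

These results can be pushed a little further. One can merge each color class of the network into a single node and then apply the reduction of~\cite{JLSW}. For finite stationary systems, with empty steps allowed, this gives the bound $k(\chi-1)$, where $\chi$ is the chromatic number. We regard that bound as essentially known. Appendix~\ref{apx:relay} proves it without these restrictions, using the idea from~\cite{DELSZ} of handing a discrepancy from node to node. Our main theorem does not follow in this way, because triangle-free graphs can have arbitrarily large chromatic number~\cite{M55}.

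\head{Valency arguments.}
Valency arguments originate with Fischer, Lynch and Paterson~\cite{FLP85}. The outline of ours follows the proof that Gafni and Losa~\cite{GL23}, building on V\"olzer~\cite{V04}, give for the omission model of Santoro and Widmayer~\cite{SW89}. One compares the undisturbed execution with an execution that hides one process, and interpolates between the two to find the next process to hide. The new ingredient here is the order of the interpolation. We choose it so that the nodes responsible for a long wait form a clique.

\section{The Model}\label{sec:model}

We use the deterministic case of the model of~\cite{JSW} and make the network explicit.

\head{Nodes and reaction functions.}
Each node $i\in[n]=\{1,\dots,n\}$ has a nonempty, possibly infinite, \emph{action space} $A_i$ and a \emph{recall} $k_i$, with $1\le k_i\le k$. A \emph{state} is an element of $A_1\times\dots\times A_n$, and a \emph{history} is a finite sequence of at least $k$ states. We are given a directed graph on $[n]$ without loops, and we say that $i$ \emph{reads} $j$ if $j\to i$. The \emph{reaction function} $f_i$ maps histories to $A_i$. The value $f_i(H)$ may depend only on the length of $H$ and on the actions, in the last $k_i$ states of $H$, of the nodes that $i$ reads. We call this a \emph{$k$-recall system}.

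The absence of loops is exactly self-independence. Thus every deterministic self-independent system with bounded recall has this form, if necessary with each node reading all the others. The system is \emph{stationary} if no $f_i$ uses the length of the history, and \emph{historyless} if also $k=1$. It is a system \emph{on} an undirected graph $G$ if nodes read only their neighbors in $G$.

\head{Schedules and trajectories.}
For a history $H$ and a set $S\subseteq[n]$, the history $HS$ is obtained by appending one state. In that state each $i\in S$ is \emph{activated} and plays $f_i(H)$, while each other node is \emph{idle} and repeats its last action. An \emph{extension} of $H$ is a history $HS_1\cdots S_t$ with $t\ge0$. A \emph{schedule} is an infinite sequence of nonempty subsets of $[n]$. An initial history and a schedule determine an infinite sequence of states, the \emph{trajectory}. A schedule is \emph{fair} if it activates each node infinitely often, and \emph{$r$-fair} if no node is idle in $r$ consecutive steps. The \emph{synchronous} schedule activates $[n]$ in every step.

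\head{Stable states and convergence.}
A state $a$ is \emph{stable} if $f_i(H)=a_i$ for every $i$ and every sufficiently long history $H$ that ends with $k$ copies of $a$. A trajectory \emph{converges} if it is eventually constant at a stable state. The system is \emph{$r$-convergent} if the trajectory converges for every initial history and every $r$-fair schedule.

In a stationary system, a fair trajectory that is eventually constant has a stable limit, so non-convergence means that actions change infinitely often. For non-stationary systems, our notion of a stable state is the one used in the non-stationary part of the proof in~\cite{JSW}. It is narrower than ``limit of a fair trajectory.'' Appendix~\ref{apx:ext} shows that this distinction is necessary once waiting times are bounded.

\section{Non-Convergence Result}\label{sec:main}

Our bound uses a directed version of a clique.

\begin{definition}[chains]
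A \emph{chain} of length $m$ is a sequence of nodes $z_1,\dots,z_m$ with $z_x\to z_y$ for all $x<y$. We write $\tau_i$ for the greatest length of a chain that ends at node $i$.
\end{definition}

The nodes of a chain are distinct, as there are no loops. Hence $\tau_i-1$ is at most the number of nodes that $i$ reads. For a system on $G$, $\tau_i$ is also at most the size of the largest clique of $G$ that contains $i$.

\begin{theorem}\label{thm:main}
If a deterministic self-independent system with recalls $k_1,\dots,k_n$ has two stable states, then there are an initial history and a schedule such that:
\begin{enumerate}
\item the trajectory does not converge;
\item no node $i$ is idle in more than $k_i(\tau_i-1)$ consecutive steps;
\item in each step, there is a node that is read by all the idle nodes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:main}.

\begin{cor}\label{cor:main}
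A deterministic self-independent $k$-recall system with two stable states, on a graph of clique number $\omega$, is not $(k(\omega-1)+1)$-convergent.
\end{cor}

On a graph of maximum degree $\Delta$, the schedule of Theorem~\ref{thm:main} activates all but at most $\Delta$ nodes in every step. Some departure from synchrony is needed in general.

\begin{example}{\bf(the additive $1$ cannot be dropped)}
Take a cycle of odd length at least five, so that $\omega=2$. Each node plays the OR of the current bits of its two neighbors. The all-$0$ and all-$1$ states are stable. After $t$ synchronous steps, a node plays $1$ exactly when a walk of length $t$ joins it to a node that initially played $1$. For large $t$, any two nodes are joined by such a walk. The system is therefore $1$-convergent. By Corollary~\ref{cor:main}, it is not $2$-convergent.
\end{example}

\section{Games, Circuits, and Routing}\label{sec:apps}

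The following environments are modeled in~\cite{JSW} as deterministic, historyless, self-independent systems. Each corollary is thus Theorem~\ref{thm:main} with $k=1$, combined with one of the two bounds on $\tau_i$ above. In each case the bound from~\cite{DELSZ} is $n-1$.

\head{Game theory.}
In a graphical game, a player's utility depends only on its own strategy and on those of its neighbors.

\begin{cor}
If a graphical game with unique best responses, on a graph of clique number $\omega$, has two pure Nash equilibria, then best-response dynamics oscillates from some initial profile under some $\omega$-fair schedule.
\end{cor}

\head{Circuits.}
The nodes are the gates of a circuit with feedback. The external inputs are held fixed, and no gate reads its own output directly.

\begin{cor}
If such a circuit has fan-in at most $d$ and two stable assignments, then it oscillates from some assignment under some $(d+1)$-fair schedule.
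\end{cor}

\head{Routing.}
In the standard abstraction of the Border Gateway Protocol (BGP)~\cite{GSW02}, each autonomous system (AS) picks its favorite among the routes that its neighbors offer. Sami, Schapira and Zohar~\cite{SSZ09} showed that two stable routing trees make an oscillation possible.

\begin{cor}
In the BGP model of~\cite{JSW}, a network with two stable routing trees has an oscillation in which each AS $i$ is activated at least once in every $\omega_i$ steps. Here $\omega_i$ is the size of the largest clique of the AS graph that contains $i$.
\end{cor}

\section{The Fairness Threshold of a Network}\label{sec:threshold}

We next show that Corollary~\ref{cor:main} is optimal, or one step from optimal, on every undirected network.

\begin{definition}[fairness threshold]
For a graph $G$ with at least one edge, $\rho_k(G)$ is the least $r\ge1$ such that no deterministic self-independent $k$-recall system on $G$ with two stable states is $r$-convergent.
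\end{definition}

\begin{definition}[frustrated graphs]
Let $G$ have clique number $\omega\ge2$. Give the nodes of a maximum clique $\omega$ distinct colors. A \emph{forced move} takes an uncolored node whose colored neighbors have exactly $\omega-1$ different colors, and gives it the remaining color. We call $G$ \emph{frustrated} if, for some maximum clique and some sequence of forced moves, some node ends up with neighbors of all $\omega$ colors.
\end{definition}

\begin{theorem}\label{thm:threshold}
For every $k\ge1$ and every graph $G$ with clique number $\omega\ge2$,
\[
k(\omega-1)\;\le\;\rho_k(G)\;\le\;k(\omega-1)+1 .
\]
The lower bound is attained if $G$ is $\omega$-colorable, and the upper bound is attained if $G$ is frustrated. All of this remains true if $\rho_k$ is defined using only stationary systems with finite action spaces.
\end{theorem}

The upper bound is Corollary~\ref{cor:main}. The lower bound is Corollary~\ref{cor:lower}, the colorable case follows from Lemma~\ref{lem:color}, and the frustrated case follows from Lemma~\ref{lem:frustrated}.

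\begin{cor}
Let $k\ge1$, and let $G$ have at least one edge.
\begin{enumerate}
\item If $G$ is perfect, then $\rho_k(G)=k(\omega-1)$. In particular, $\rho_k(K_n)=k(n-1)$.
\item If $G$ is triangle-free, then $\rho_k(G)=k$ if $G$ is bipartite, and $\rho_k(G)=k+1$ otherwise.
\item For every $\omega\ge2$, some graph of clique number $\omega$ has threshold $k(\omega-1)+1$.
\end{enumerate}
\end{cor}

\begin{proof}
Perfect graphs, including bipartite graphs, are $\omega$-colorable. If a triangle-free graph has an odd cycle, color the ends of one of its edges and make forced moves around the cycle. Forced moves keep the coloring proper, so we must meet a node that has neighbors of both colors. For the last part, join each node of a $5$-cycle to each node of $K_{\omega-2}$. This graph has clique number $\omega$. Start from $K_{\omega-2}$ and one edge of the cycle. After forced moves at the next two nodes of the cycle, the last node has neighbors of all colors.
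\end{proof}

We do not decide between the two values for all graphs.

\begin{problem}
Characterize the graphs $G$ for which $\rho_k(G)=k(\omega-1)$. Does the answer depend on $k$?
\end{problem}

\section{Future Research}\label{sec:future}

\head{Directed networks.}
Theorem~\ref{thm:main} applies to directed networks, but our lower bounds use cliques in which nodes read each other. We do not know the threshold of a general directed network, even up to a constant factor.

\head{Small action spaces.}
The lower bound $k(\omega-1)$ needs only two actions per node. Our system for frustrated graphs uses $O(k\omega)$ actions. Do two suffice?

\head{Randomized reactions.}
For randomized nodes, our result shows only that a non-convergent execution is possible (Appendix~\ref{apx:ext}). It would be interesting to know when a scheduler with bounded waiting times can prevent convergence with positive probability.

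\appendix

\section{Proof of the Non-Convergence Result}\label{apx:main}

\subsection{Proof Sketch}

We maintain two histories that differ at one node $z$ and have different synchronous limits. The difference can be erased by making the readers of $z$ wait. Erasing it must change the limit of one of the two histories. We then restore the missing activations one at a time until one of them changes the limit. This gives a new pair of histories, which differ at a reader of $z$.

We restore first the nodes that have waited longest. Consequently, when a node is kept waiting, the new value of $z$ is a node that has waited at least as long. That node reads all the values of $z$ since the wait began, so these values form a chain.

\subsection{Valence and Twins}

If some synchronous trajectory does not converge, it satisfies Theorem~\ref{thm:main}. We may therefore assume that all synchronous trajectories converge.

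\begin{definition}[valence, settled histories, twins]
The \emph{valence} $\val(H)$ is the limit of the synchronous trajectory from $H$. A history is \emph{settled} at $a$ if all the states appended to it, under any schedule, equal $a$. Two histories are \emph{$z$-twins} if they have the same length and their last $k$ states agree outside coordinate $z$.
\end{definition}

The following facts are immediate from the definitions.

\begin{obs}\label{obs:basic}
\leavevmode
\begin{enumerate}
\item $\val(H[n])=\val(H)$, and $\val(H)$ depends only on the length and the last $k$ states of $H$.
\item If $H$ is settled at $a$, then all its extensions are settled at $a$ and have valence $a$.
\item If $a$ is stable, then every sufficiently long history that ends with $k$ copies of $a$ is settled at $a$. Thus all sufficiently long prefixes of a convergent trajectory are settled.
\item $HS$ and $H(S\cup\{z\})$ are $z$-twins.
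\end{enumerate}
\end{obs}

\begin{lemma}\label{lem:start}
If there are two stable states, then for some $z$ there are $z$-twins with different valences.
\end{lemma}

\begin{proof}
Let $a\ne b$ be stable. For large $w$, the constant histories of length $w$ at $a$ and at $b$ have valences $a$ and $b$. Turn the first into the second by changing the actions of one node at a time. One of these changes alters the valence.
\end{proof}

For a node $z$ and $1\le s\le k$, let
\[
E_s(z)=[n]\setminus\{\,i : z\to i\text{ and }s\le k_i\,\}.
\]
This set contains $z$, so it is nonempty.

\begin{lemma}[Erasure]\label{lem:erase}
If $H$ and $H'$ are $z$-twins, then $HE_1(z)\cdots E_k(z)$ and $H'E_1(z)\cdots E_k(z)$ have the same valence.
\end{lemma}

\begin{proof}
We show by induction on $s$ that the $s$th appended states agree. An idle node is different from $z$, so it repeats an action that is the same on both sides. An activated node that does not read $z$, such as $z$ itself, has the same input on both sides. An activated node $i$ that reads $z$ has $s>k_i$. It therefore consults only appended states, and these agree by induction. The two histories end with the same $k$ states, and Observation~\ref{obs:basic} applies.
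\end{proof}

\subsection{Constructing the Schedule}

We proceed in phases $p=1,2,\dots$. Phase $p$ begins with a node $z_p$ and a pair of $z_p$-twins with different valences. Lemma~\ref{lem:start} supplies the first pair. The phase selects one twin $F_p$, defines a set $I_p$ of readers of $z_p$, and produces the next pair, which consists of two proper extensions of $F_p$.

The \emph{seniority} of a node in phase $p$ is the largest $d\in\{0,\dots,p-1\}$ such that the node belongs to each of $I_{p-d},\dots,I_{p-1}$. It depends only on earlier phases.

Write $E_s=E_s(z_p)$. By Lemma~\ref{lem:erase}, one of the twins, which we call $F_p$, satisfies $\val(F_pE_1\cdots E_k)\ne\val(F_p)$. Let $\ell\ge1$ be least such that $\val(F_pE_1\cdots E_\ell)\ne\val(F_p)$, and put $F=F_pE_1\cdots E_{\ell-1}$. Then
\[
\val(FE_\ell)\ne\val(F)=\val(F[n]).
\]
List the nodes outside $E_\ell$ as $v_1,\dots,v_m$ \emph{in order of nonincreasing seniority}, and let $S_j=E_\ell\cup\{v_1,\dots,v_j\}$. Since $S_0=E_\ell$ and $S_m=[n]$, there is a $j\ge1$ with $\val(FS_{j-1})\ne\val(FS_j)$. Set
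\[
z_{p+1}=v_j,\qquad I_p=\{v_j,\dots,v_m\}.
\]
The $z_{p+1}$-twins $FS_{j-1}$ and $FS_j$ begin the next phase.

Each $F_{p+1}$ properly extends $F_p$. The construction thus defines a schedule and a trajectory with initial history $F_1$. The \emph{steps of phase $p$} are those leading from $F_p$ to $F_{p+1}$. They activate $E_1,\dots,E_{\ell-1}$ and then one of $S_{j-1}$ and $S_j$. In either case the following hold.
\begin{description}
\item[$P_1$] If $i$ is idle in the $s$th step of phase $p$, then $z_p\to i$ and $s\le k_i$.
\item[$P_2$] Every node that is idle in the last step of phase $p$ lies in $I_p$, and every node of $I_p$ reads $z_p$.
\item[$P_3$] $z_{p+1}\in I_p$, and no node of $I_p$ has greater seniority in phase $p$ than $z_{p+1}$.
\end{description}

\subsection{Long Waits Produce Chains}

\begin{lemma}[The Chain Lemma]\label{lem:chain}
Suppose that node $i$ is idle throughout an interval of steps that begins in phase $p$ and ends in phase $p'$. Then $z_p,z_{p+1},\dots,z_{p'},i$ is a chain.
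\end{lemma}

\begin{proof}
By $P_1$, node $i$ reads each of $z_p,\dots,z_{p'}$. Fix $u$ with $p\le u<p'$. Node $i$ is idle in the last step of each of the phases $p,\dots,u$, so by $P_2$ it lies in $I_p\cap\dots\cap I_u$. It is thus a member of $I_u$ whose seniority in phase $u$ is at least $u-p$. By $P_3$, the same is true of $z_{u+1}$. Hence $z_{u+1}\in I_p\cap\dots\cap I_u$. By $P_2$, $z_{u+1}$ reads each of $z_p,\dots,z_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $F_p$ has two extensions with different valences, so it is not settled. By Observation~\ref{obs:basic}, the trajectory does not converge. By Lemma~\ref{lem:chain}, an interval in which $i$ is idle meets at most $\tau_i-1$ phases. By $P_1$, it contains at most $k_i$ steps of each. This proves the second assertion. The third is part of $P_1$.
\end{proof}

\section{Colorable Networks}\label{apx:relay}

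The historyless case of the next lemma, for complete graphs and finite action spaces, is due to Dolev \emph{et al.}~\cite{DELSZ}.

\begin{lemma}\label{lem:color}
If $G$ has chromatic number $\chi\ge2$, then $\rho_k(G)\le k(\chi-1)$.
\end{lemma}

\begin{proof}
Take a proper $\chi$-coloring, and treat each color class as one node whose members are always activated together. No node reads a member of its own class, so the result is a self-independent $k$-recall system with the same stable states. It therefore suffices to show that a system with $n\ge2$ nodes and two stable states is not $r$-convergent for $r=k(n-1)$. Suppose that it is. Then the valence of Appendix~\ref{apx:main} is defined. We number the nodes modulo $n$.

A \emph{run} is an initial history followed by finitely many steps. The \emph{age} of a node is the number of consecutive steps at the end of the run in which it is idle. A run is \emph{$z$-ready} if no node has been idle in $r$ consecutive steps and, for $1\le d\le n-1$, node $z+d$ has age at most $r-kd$. A run without steps is $z$-ready for every $z$. Hence Lemma~\ref{lem:start} gives two $z$-ready runs that are $z$-twins with different valences. We show that, in any such pair, one member has two proper extensions that again form such a pair, for some node $z'$.

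\head{The relay.}
Put $v_m=z+m$. The \emph{relay} is the following schedule. Its block $m\ge0$ consists of steps $km+1,\dots,km+k$. Node $v_m$ is activated in each step of the block, node $v_{m+1}$ is activated in its last step, and all other nodes are idle.

A $z$-ready run followed by the relay is $r$-fair. Indeed, $z$ is activated at once, and for $1\le d\le n-1$ node $z+d$ first waits $kd-1$ further steps. All later waits last at most $k(n-1)-1$ steps.

Histories that are $v_m$-twins before block $m$ are $v_{m+1}$-twins after it. The reason is that the nodes other than $v_m$ do not move before the last step, so $v_m$ plays the same actions on both sides throughout the block. Apply the relay to both twins. Both trajectories converge, by assumption. Their limits agree outside $v_m$ for all large $m$, so they are the same state $a$.

\head{The next pair.}
One twin has valence different from $a$, whereas its long extensions by the relay have valence $a$. So the valence changes at some step $s$ of the relay, say in block $m$. Let $F$ be the run just before this step, and let $S\ni v_m$ be the set activated in it. Then $\val(FS)\ne\val(F[n])$. Add $v_{m+1},\dots,v_{m+n-1}$ to $S$ one at a time, in this order. For some $1\le j\le n-1$, adding $z'=v_{m+j}$ changes the valence. We obtain $z'$-twins with different valences.

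Both are $z'$-ready. Adding activations creates no new waits, so only the ages need checking. Let $1\le d\le n-1$. If $j+d\ge n$, then $z'+d$ is one of $v_m,\dots,v_{m+j-1}$ and has age $0$. Otherwise, the relay leaves $z'+d$ idle from step $s$ through step $k(m+j+d)-1$. Since the relay continuation is $r$-fair and $s\le km+k$, the age of $z'+d$ after step $s$ is at most
\[
r-k(m+j+d)+s\;\le\; r-k(j+d-1)\;\le\; r-kd .
\]

Iterating gives an $r$-fair trajectory with arbitrarily long prefixes that are not settled. This contradicts $r$-convergence.
\end{proof}

\section{Convergent Systems with Two Stable States}\label{apx:lower}

In this appendix, the last state of the initial history has time $0$, and step $t$ produces the state at time $t$. We allow steps that activate no node, so that the results apply to the restriction of a schedule to a clique.

\subsection{The OR System}

The \emph{OR system} has $q\ge2$ nodes, each with actions $\{0,1\}$. A node activated at step $s$ plays $1$ exactly when some other node played $1$ at a time in $[s-k,s-1]$. The all-$0$ and all-$1$ states are stable. A trajectory \emph{carries a wave} if there are an ordering $z_0,\dots,z_{q-1}$ of the nodes and an integer $t_0$ such that $z_{m\bmod q}$ plays $1$ at time $t_0+km$ for all large $m$.

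\begin{lemma}\label{lem:or}
Let $1\le r\le k(q-1)$. Every $r$-fair trajectory of the OR system satisfies one of the following:
\begin{enumerate}
\item[(a)] no node plays $1$ at any time $t\ge r$;
\item[(b)] from some time on, all nodes play $1$;
\item[(c)] $r=k(q-1)$, and the trajectory carries a wave.
\end{enumerate}
\end{lemma}

\begin{proof}
If two nodes play $1$ at the same time $t\ge0$, then both play $1$ forever, and (b) follows. So assume that at most one node plays $1$ at each time $t\ge0$. Call such a time \emph{marked} if some node does. If no time is marked, (a) holds. After $k$ consecutive all-$0$ states, every state is all-$0$. Hence the first marked time is less than $k$, and consecutive marked times differ by at most $k$.

Cut the sequence of marked times into maximal segments in which the same node plays $1$. Let segment $m\ge1$ belong to node $j_m$, and let $b_m$ and $e_m$ be its first and last times. Each segment is finite, since during an infinite segment any other node would play $1$ when next activated. Node $j_{m+1}$ switches to $0$ at step $e_{m+1}+1$, so time $e_m$ is by then beyond its recall. Thus
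\begin{equation}\label{eq:slow}
e_{m+1}\ge e_m+k .
\end{equation}
If the number of segments is a finite number $M$, put $b_{M+1}=e_M+k+1$. We claim that, for $m<m'$,
\begin{equation}\label{eq:fast}
\text{if some node $i$ is not among $j_m,\dots,j_{m'-1}$, then } b_{m'}-b_m\le r .
\end{equation}
Indeed, let $b_m<s<b_{m'}$. The last marked time before $s$ is at least $s-k$, and it belongs to one of $j_m,\dots,j_{m'-1}$. If $i$ were activated at step $s$, it would play $1$, which it does not. So $i$ is idle in all these steps, and \eqref{eq:fast} follows from $r$-fairness.

Suppose that $M$ is finite. If $M\ge q-1$, take $m=M-q+2$ and $m'=M+1$. Then \eqref{eq:fast} and \eqref{eq:slow} give $r\ge e_M+k+1-e_m\ge k(q-1)+1$, a contradiction. So $M\le q-2$. Now \eqref{eq:fast}, with $m=1$ and $m'=M+1$, gives $e_M\le b_1+r-k-1<r$. This is (a).

Suppose that there are infinitely many segments. By \eqref{eq:fast}, $b_{m+q-1}\le b_m+r$ for all $m$. Hence $e_m<b_{m+1}\le rm/(q-1)+C$ for some constant $C$. By \eqref{eq:slow}, the integers $e_m-km$ are nondecreasing. It follows that $r=k(q-1)$ and that $e_m-km$ is eventually constant. Moreover, $b_{m+q}-b_m>e_{m+q-1}-e_m\ge r$. By \eqref{eq:fast}, the list $j_m,\dots,j_{m+q-1}$ therefore contains every node, for every $m$. So $j_{m+q}=j_m$, and the times $e_m$ give a wave.
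\end{proof}

\begin{cor}\label{cor:lower}
If $G$ has clique number $\omega\ge2$, then $\rho_k(G)\ge k(\omega-1)$.
\end{cor}

\begin{proof}
Run the OR system on a maximum clique, and give every other node a single action. For $r<k(\omega-1)$, only cases (a) and (b) of Lemma~\ref{lem:or} occur, so the system is $r$-convergent.
\end{proof}

\subsection{Frustrated Networks}

When $r=k(q-1)$, an OR trajectory that fails to converge carries a wave. In a frustrated graph, a wave can be detected, and the resulting alarm can drive the clique to its upper stable state. A counter ensures that false alarms do not sustain themselves.

\begin{lemma}\label{lem:frustrated}
Let $G$ be frustrated, with clique number $q\ge2$, and let $r=k(q-1)$. There is an $r$-convergent stationary $k$-recall system on $G$ with finite action spaces and two stable states.
\end{lemma}

\head{The system.}
Fix a clique $K$, a sequence of forced moves, and a node $y_0$ with neighbors of all $q$ colors, as in the definition of a frustrated graph. For each colored node outside $K$, choose as its \emph{parents} $q-1$ previously colored neighbors, one of each other color. Every colored node is connected to $K$, so there is a simple path $y_0,\dots,y_d$ with $y_d\in K$. Fix $u\in K\setminus\{y_d\}$, and let $L=r+1$.

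A node's action consists of those of the following components that apply to it. All are recomputed when the node is activated. A node with no components has a single action.
\begin{itemize}
\item Each node of $K$ has a \emph{level} in $\{0,\dots,L\}$. Let $\mu$ be the largest level of any other node of $K$ in the last $k$ states. If $\mu>0$, the new level is $\min(\mu+1,L)$. If $\mu=0$, the new level is $0$, except that $u$ takes level $1$ when the current alarm of $y_d$ is $1$.
\item Each colored node has a \emph{flag} in $\{0,1\}$. For a node of $K$, the flag is not stored separately: it is $1$ exactly when the level is $L$. For any other colored node, the new flag is the OR of its parents' flags in the last $k$ states.
\item Each $y_j$ has an \emph{alarm} in $\{0,1\}$. The new alarm of $y_0$ is the OR of the flags of its colored neighbors in the last $k$ states. For $j\ge1$, node $y_j$ copies the current alarm of $y_{j-1}$.
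\end{itemize}
Each node reads only its neighbors. The \emph{bottom} state, in which every component is $0$, is stable. So is the \emph{top} state, in which all levels are $L$ and all flags and alarms are $1$.

\head{Shadows.}
Fix an $r$-fair trajectory. For $\theta\ge0$, the \emph{shadow from $\theta$} is the following trajectory of the OR system on $K$. At times $\theta-k+1,\dots,\theta$, a node plays $1$ exactly when its level is positive. After time $\theta$, nodes are activated as in the fixed trajectory. The shadow \emph{dies} if it has no $1$ at any time $t\ge\theta+r$. By Lemma~\ref{lem:or}, a shadow that does not die carries a wave, since a trajectory of type (b) also carries one.

\begin{claim}\label{cl:top}
If some shadow does not die, then the trajectory converges to the top state.
\end{claim}

\begin{proof}
Let this be the shadow from $\theta$. By induction on time, a node that plays $1$ in the shadow has positive level at that time. More generally, for $0\le h<L$, a node that plays $1$ in the shadow at a time $t\ge\theta+h(r+k)$ has level at least $h+1$. To see this for $h\ge1$, note that its last activation was after step $t-r$. It then saw a $1$ of the shadow at another node, at a time later than $t-r-k$. By induction on $h$, that node had level at least $h$.

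Thus, from some time on, each $1$ of the shadow is accompanied by flag $1$. Let $z_0,\dots,z_{q-1}$ and $t_0$ describe the wave, and rename the colors so that $z_c$ has color $c$. We claim that every node of color $c$ has flag $1$ at time $t_0+km$, for all large $m\equiv c\pmod q$. This holds in $K$, and we continue by induction along the forced moves. Let $v\notin K$ have color $c$, and let $m\equiv c$ be large. The last activation $s$ of $v$ up to time $t_0+km$ satisfies
\[
t_0+k(m-q+1)<s\le t_0+km .
\]
So $[s-k,s-1]$ contains a time $t_0+km'$ with $m-q<m'<m$. Then $m'\not\equiv c$, and the parent of $v$ with color $m'\bmod q$ has flag $1$ at that time. Hence $v$ sets its flag to $1$ at step $s$ and keeps it through time $t_0+km$.

Every interval of $k$ consecutive times contains a time $t_0+km$, and $y_0$ has neighbors of all colors. So the alarm of $y_0$ is eventually always $1$. The same then holds for $y_1,\dots,y_d$, and so the level of $u$ is eventually always positive. If the level of one node of $K$ is eventually always at least $h\ge1$, then the levels of all the other nodes of $K$ are eventually always at least $\min(h+1,L)$. Since $q\ge2$, repeating this shows that all levels are eventually $L$. By induction along the forced moves, all flags are eventually $1$.
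\end{proof}

\begin{claim}\label{cl:bottom}
If every shadow dies, then the trajectory converges to the bottom state.
\end{claim}

\begin{proof}
Suppose that node $v$ has level $h\ge2$ at a time $t\ge r$. It computed this level at its last activation $s\in[t-r+1,t]$. So another node $v'\in K$ had level at least $h-1$ at some time $t'\in[s-k,s-1]$. Call $(v',t')$ a \emph{predecessor} of $(v,t)$. We have $1\le t-t'<r+k$. In any shadow from a time $\theta\le t'$, if $v'$ plays $1$ at time $t'$, then $v$ plays $1$ at time $t$.

Now suppose that some node has level $L$ at a time $t\ge L(r+k)$. Taking predecessors $L-1=r$ times, we reach a node with positive level at a time $\theta$ with $0\le\theta\le t-r$. Following these predecessors forward shows that the shadow from $\theta$ has a $1$ at time $t$. That shadow does not die, a contradiction.

Hence the flags in $K$ are eventually always $0$. So are the other flags, by induction along the forced moves, and then so are the alarms. Choose $\theta$ after all this has happened. From then on, the nodes with positive level are exactly those that play $1$ in the shadow from $\theta$. This shadow dies, so all levels are eventually $0$.
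\end{proof}

Claims~\ref{cl:top} and~\ref{cl:bottom} prove Lemma~\ref{lem:frustrated}. Both systems of this appendix are stationary and have finite action spaces, so the proof of Theorem~\ref{thm:threshold} is complete.

\section{Non-stationary and Randomized Systems}\label{apx:ext}

\head{Limits that are not stable.}
In a non-stationary system, a fair trajectory can be eventually constant at a state that is not stable. The theorem of~\cite{JLSW} allows empty steps and counts every such limit. We allow empty steps in the next example and lemma. The example shows that, under bounded fairness, two limits of this kind are not a sufficient hypothesis.

\begin{example}
There are two nodes, with actions $\{0,1\}$. Each copies the other if the length of the history is a perfect square, and plays $0$ otherwise. Both $(0,0)$ and $(1,1)$ are limits under the fair schedule that activates both nodes at square lengths and no node otherwise. Under an $r$-fair schedule, however, both nodes are activated strictly between any two large consecutive squares. So for every $r$, all $r$-fair trajectories converge to $(0,0)$.
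\end{example}

In the conclusion, the distinction costs only a constant factor. The argument adapts~\cite[Lemma~2]{JLSW}.

\begin{lemma}\label{lem:flicker}
Allow empty steps. If a fair trajectory is eventually constant at a state that is not stable, then some fair trajectory is not eventually constant. If the first is $r$-fair, then the second can be taken to be $(2r+k-1)$-fair.
\end{lemma}

\begin{proof}
Let $a$ be the limit, and let $\varphi_i(t)$ be the reaction of node $i$ at step $t$ to $k$ copies of $a$. For some node $z$, we have $\varphi_z(t)\ne a_z$ infinitely often. By fairness, also $\varphi_z(t)=a_z$ infinitely often. So infinitely many $t$ satisfy $\varphi_z(t)\ne a_z=\varphi_z(t+1)$.

Choose infinitely many such $t$, all after the trajectory has been at its limit for $k$ steps. Space them so that every node is activated between consecutive intervals $[t,t+k]$. For each chosen $t$, add $z$ to step $t$, activate only $z$ at step $t+1$, and activate no node at steps $t+2,\dots,t+k$. The state at time $t$ now differs from $a$. By self-independence, the next $k$ states equal $a$, and the original trajectory resumes. If the original schedule is $r$-fair, no wait exceeds $2(r-1)+k$ steps.
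\end{proof}

Together with Corollary~\ref{cor:main}, the lemma shows that two stable states yield a $(k(2\omega-1)+1)$-fair trajectory, possibly with empty steps, that is not eventually constant. We also recover the main theorem of~\cite{JLSW}. Suppose that all fair trajectories are eventually constant. By Lemma~\ref{lem:flicker}, all their limits are stable. By Theorem~\ref{thm:main}, there is then only one limit.

\head{Randomized reactions.}
Suppose that each $f_i$ outputs a discrete probability distribution, and call a state stable if the equalities in the definition hold with probability one. For each input of $f_i$, select one action of positive probability. This gives a deterministic system with the same network and recalls, in which all the original stable states remain stable. If there are two of them, Theorem~\ref{thm:main} gives a trajectory that satisfies the stated waiting bounds and does not converge to a stable state. Every finite prefix of it has positive probability under its schedule. We make no claim about the probability of the whole trajectory.

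\end{document}
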